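# Sparsest Is Not Causal: Nuisance Variables Make Action Mechanisms Sparser

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent identifiability results separate the latent causes of actions from nuisance variables by limiting the number of edges from latent variables to actions. We ask whether a model can save edges by reading nuisance variables, and show that it can, even for a proportional controller with a speed limit. For $k$ actions that fill a Euclidean ball and $r$ nuisance variables, the minimum number of edges over all diffeomorphic reparameterizations is
$$k\log_2\frac{k^2}{\min(r+1,k)}+O(k).$$
Separation therefore costs up to a factor of two asymptotically. Every sparsest model separates when $k\le3$. For every $k\ge5$, none does once there are enough nuisance variables. For another action set, a single nuisance variable lowers the minimum from at least $k(k-5)$ to at most $6k$. These conclusions hold even when the true mechanism satisfies the usual span condition and is the sparsest among all separating models. Minimizing the number of latent variables that the head reads, in contrast, always separates in this setting.

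## 1 Introduction

Consider a robot that moves its gripper toward a target. It computes a six-dimensional pose error and issues a proportional command, scaled so that its norm stays below a limit. The color of the table plays no part in this. Among all exact models of the robot whose action head receives only the pose error, the sparsest has 20 edges from latent variables to actions. If the head may also receive the color of the table, 18 edges suffice, and every model with 18 edges feeds irrelevant information to its head.

Latent variables are not identifiable from observations without further assumptions (Hyvärinen & Pajunen, 1999), and sparsity is a widely used remedy (Lachapelle et al., 2022; 2023; Zheng et al., 2022). Zheng et al. (2026) use a bound on the Jacobian support to separate task-relevant variables from the rest. Cheng et al. (2026) do so for world action models, proving that the state read by the action head is an invertible function of the latent causes of the action. Both results assume a span condition on the true mechanism and a support-inclusion condition that involves the estimated model. They do not say whether a model that minimizes the number of edges satisfies the latter.

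Other work examines the limits of sparsity. Matthes et al. (2025) obtain identifiability from a pointwise gap in Jacobian sparsity. They also note that non-cancellation conditions can fail for constant Jacobians. Park et al. (2026) observe that a Boolean code with spare capacity can sparsify its tasks by storing redundant functions of other coordinates, and they counter this with a mutual information penalty. In optimization, auxiliary variables are known to shorten the description of a convex set (Yannakakis, 1991; Ben-Tal & Nemirovski, 2001). A world action model has auxiliary variables built in, since it must represent the whole scene. This leads us to ask:

<p align="center"><i>Can variables that do not cause an action make its mechanism sparser?</i></p>

We first reduce the question to a comparison of two numbers that depend only on the set of possible actions (Prop. 1). For norm-limited actions, nuisance variables first tie in dimension four and strictly help from dimension five on (Thm. 1). We determine the minimum number of edges for every number of nuisance variables, up to a linear error (Thm. 2). For general action sets, one nuisance variable can turn an almost complete graph into one of linear size (Thm. 3). Finally, we determine to leading order the penalty on active latent variables that guarantees separation (Cor. 1).

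The main work lies in the lower bounds, which must hold for every diffeomorphism. The sparsity theory of Spantini et al. (2018) concerns triangular transport maps, and we know of no earlier determination of the optimal sparsity of a parametrization of the ball. Triangular maps are far from optimal here: the standard one has $k(k+1)/2$ edges, whereas the optimum without nuisance variables is asymptotic to $2k\log_2k$.

## 2 Problem setup

**World action process.** We work within the framework of Cheng et al. (2026) and fix one time step. The state $s=(s_A,s_N)\in\mathbb R^k\times\mathbb R^r$ has a positive density, and
$$o=f(s),\qquad a=g(s_A)+\eta .$$
Here $f$ is a diffeomorphism onto its image, $\eta$ is exogenous noise, and $g$ is a diffeomorphism from $\mathbb R^k$ onto an open *action set* $U\subseteq\mathbb R^k$. Diffeomorphisms are of class $C^1$, and logarithms are to base two. Our main example is
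$$g(s_A)=\frac{s_A}{\sqrt{1+|s_A|^2}},\tag{1}$$
whose action set is the open unit ball $B^k$.

**Estimated process.** Under the pathwise coupling of Cheng et al., a learner chooses a diffeomorphism $\phi$ of $\mathbb R^{k+r}$ and uses $x=\phi(s)$ as its state. Its decoder is $f\circ\phi^{-1}$, and its head $G$ satisfies $G(\phi(s))=g(s_A)$. The possible heads are therefore exactly the maps $G$ that can be completed to a diffeomorphism
$$(G,Z):\mathbb R^{k+r}\longrightarrow U\times\mathbb R^r.\tag{2}$$
We call such a pair a *model* and usually denote it by $G$. Every model reproduces the law of $(o,a)$ exactly.

**Edges and the compact state.** Latent $j$ is a *parent* of action $i$, and $(i,j)$ is an *edge*, if $\partial_jG_i$ is not identically zero. Let $E(G)$ be the number of edges. Let $e_r(U)$ be its minimum over all models with $r$ nuisance variables. A model that attains this minimum is *sparsest*. A latent is *active* if it has a child, and the *compact state* $C$ is the vector of active latents.

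**Separation and leakage.** A model *separates* if $C$ is an invertible function of $s_A$ alone, and *leaks* otherwise. We write the number of active latents as $k+q$ and call $q$ the *leakage*. Leakage is a property of the representation: the head of a leaking model receives nuisance information and cancels it.

## 3 Theory

### 3.1 When sparsity and separation conflict

**Proposition 1.** *Let $U$ be any action set.*

*(a) In every model, $0\le q\le r$, the compact state determines $s_A$, and $\partial C/\partial s_N$ has rank $q$ everywhere. The model separates if and only if $q=0$.*

*(b) The least number of edges of a separating model is $e_0(U)$. Hence every sparsest model leaks if and only if $e_r(U)<e_0(U)$.*

*(c) Some true mechanism $g$ with action set $U$ has exactly $e_0(U)$ edges and satisfies the span condition: the gradients of each $g_i$ span the coordinate subspace of its parents.*

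**Proof sketch.** Parts (a) and (b) follow from a rank count. Part (c) follows by rescaling each coordinate of a sparsest model nonlinearly (Appendix A.1).

**Discussion on assumptions.** Proposition 1 of Cheng et al. (2026) shows that, under span and support inclusion, an estimated model has at least as many edges as the true one. Suppose that $e_r(U)<e_0(U)$, and choose the truth as in (c). Every sparsest model then satisfies their regularity, coupling, span and sparsity hypotheses, so every one of them violates support inclusion. Our results are thus consistent with their theorems. They show that support inclusion can exclude all minimizers of the edge count.

**Implication.** Any saving must be a global effect. Near a given point, one can select $k$ latents with an invertible Jacobian minor and freeze the others, which removes the leakage and only deletes edges. The resulting map, however, need not parametrize all of $U$.

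### 3.2 Norm-limited actions

The next two theorems apply to every mechanism with action set $B^k$, including (1).

**Theorem 1.** *Let $U=B^k$ and $r\ge1$.*

*(a) If $k\le4$, then $e_r(U)=e_0(U)=k(k+1)/2$. For $k\le3$ every sparsest model separates. For $k=4$ some separate and some leak.*

*(b) If $k\ge5$ and $r\ge\lfloor k/2\rfloor-1$, then every sparsest model leaks. For $5\le k\le14$ this holds for every $r\ge1$.*

**Proof sketch.** Two groups of actions satisfy $|y_1|^2+|y_2|^2<1$ exactly when some number $t$ satisfies $|y_1|^2<t<1-|y_2|^2$. Given this division of the budget, the groups can be generated separately. The action does not determine $t$, and a nuisance variable supplies the missing choice. Iterating gives a tree of budgets, as in the tower of variables of Ben-Tal & Nemirovski (2001).

For the lower bound, the Borsuk–Ulam theorem shows that any $p$ actions have at least $p-1$ parents that are shared by two or more of them. A counting lemma turns this into a bound that the tree attains exactly. A separating model must in addition have an action that depends on all $k$ active latents (Appendix A.4).

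**Theorem 2.** *For $k\ge2$ and $r\ge0$, put $m=\min(r+1,k)$. Then*
$$k\log\frac{k^2}{m}-30k\;\le\;e_r(B^k)\;\le\;k\log\frac{k^2}{m}+4k .$$
*There is an absolute constant $c>0$ such that the leakage of every sparsest model satisfies*
$$c\,m\;\le\;q+1\;\le\;\min(r+1,\lfloor k/2\rfloor).$$

**Proof sketch.** A second obstruction, proved with compactly supported cohomology, exchanges the roles of actions and latents. Any $p$ active latents have at least $p-q-1$ children that are shared by two or more of them. The first obstruction forces about $k\log k$ edges, and the second about $k\log(k/(q+1))$. A decomposition by degree shows that the two costs add (Appendix A.5).

**Implication.** Up to the linear error, each doubling of $r+1$ saves $k$ edges. Separating models need about $2k\log k$ edges, while a rich enough scene permits about $k\log k$. Moreover, a number of nuisance variables that does not depend on $k$ forces leakage for all $k\ge5$. The proof gives only $c=2^{-34}$, so Theorem 1 is the informative statement in small dimensions.

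### 3.3 General action sets

Every model has at least $k$ edges, and $e_0(U)\le k^2$. One nuisance variable can account for essentially this entire range.

**Theorem 3.** *For every $k\ge6$ there is an action set $U\subset\mathbb R^k$ with*
$$e_0(U)\ge k(k-5),\qquad e_1(U)\le6k .$$

**Proof sketch.** If an action omits one latent, its level sets are products with a line. We choose $U$ so that $k-5$ coordinates each have a level set that is a contractible manifold of the kind constructed by Newman (1948). Such a manifold is not a product with a line. By a theorem of Stallings (1962), it becomes Euclidean after multiplication by a line, and the nuisance variable provides that line (Appendix A.6).

**Implication.** For $k\ge12$, every sparsest model of this set leaks as soon as $r\ge1$. Together with Theorem 1, this gives in every dimension $k\ge5$ a mechanism for which a single nuisance variable defeats separation.

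## 4 Estimation method

The synthetic experiments of Cheng et al. (2026) penalize the columns of the head as a substitute for counting edges. In our setting, counting columns is the criterion that guarantees separation.

**Corollary 1.** *For every action set, each model with the fewest active latents separates. So does each minimizer of*
$$E(G)+\lambda\cdot\#\{\text{active latents}\}$$
*when $\lambda>k^2-k$. For the set of Theorem 3, with $r\ge1$ and $0\le\lambda<k^2-11k$, every minimizer leaks.*

*Proof.* The first claim follows from Proposition 1(a). A separating model has objective at most $k^2+\lambda k$, and a leaking model has objective at least $k+\lambda(k+1)$. This gives the second claim. For the third, separating models have objective at least $k(k-5)+\lambda k$, while Theorem 3 gives a model with objective at most $6k+\lambda(k+1)$. ∎

Thus no weight independent of $k$ suffices for all action sets. Minimizing active latents first and edges second always gives a sparsest separating model.

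## 5 A worked example

**Six actions with eighteen edges.** Identify each latent coordinate with an open interval. For $u\in(-1,1)^3$, let
$$T(u)=\Big(u_1,\ u_2\sqrt{1-u_1^2},\ u_3\sqrt{(1-u_1^2)(1-u_2^2)}\Big).$$
This is a diffeomorphism onto $B^3$ with six edges. For $u,v\in(-1,1)^3$ and $t\in(0,1)$, put
$$(y_1,y_2)=G(u,v,t)=\big(\sqrt t\,T(u),\ \sqrt{1-t}\,T(v)\big),\qquad Z=\frac{t-|y_1|^2}{1-|y|^2}.$$
This model has $6+6+6=18$ edges. All seven latents are active, so its compact state determines the nuisance variable $Z$. By Appendix A.4, 18 is optimal for every $r\ge1$, and $e_0(B^6)=20$.

**Independence does not remove the leak.** Let $(y,t)$ be uniform on $\{|y_1|^2<t<1-|y_2|^2\}$. Then $Z$ is uniform and independent of $y$. The Jacobian determinant of $(u,v,t)\mapsto(y,t)$ is a product of functions of single coordinates, so the seven estimated latents are mutually independent. A penalty on dependence between latents therefore vanishes on this model.

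## 6 Conclusion

Using few edges and reading only the causes of an action are different goals, and an ordinary speed limit puts them in conflict. We have determined the size of the conflict to leading order for the ball, and up to a constant factor in the worst case.

The results concern exact fits whose latents range over all of $\mathbb R^{k+r}$, as in Cheng et al. (2026). This matters, since a learner allowed an arbitrary latent domain could use the actions themselves as coordinates. We make no claim about approximate fits or trained networks. We also leave open whether one nuisance variable suffices for the ball in every dimension $k\ge15$.

## A Proofs

**Notation.** A model *of type $(k,r)$* is a model for $B^k$ with $r$ nuisance variables. Let $S$ be a set of vertices on one side of the bipartite graph of a model, and let $d_S(w)$ be the number of neighbors in $S$ of a vertex $w$.

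| Symbol | Meaning |
|---|---|
| $\tau(S)$ | number of vertices $w$ with $d_S(w)\ge2$ |
| $X(S)$ | $\sum_w(d_S(w)-1)_+$ |
| $u(k)$ | $e_0(B^k)$ |
| $b(k)$ | $\sum_{h\ge0}(k-2^h)_+$ |

With $\ell=\lceil\log k\rceil$, the definition of $b$ gives, for $k\ge2$,
$$b(k)=\ell k-2^\ell+1=b(k-1)+\ell=b(\lfloor k/2\rfloor)+b(\lceil k/2\rceil)+k-1.\tag{3}$$
Its first values are $0,1,3,5,8,11$. Since the latent domain is Euclidean space, each $G_i$ is a function of its parents alone.

### A.1 Proof of Proposition 1

*Step 1 (rank).* Write $G(x)=G'(C)$. The map $G':\mathbb R^{k+q}\to U$ is a surjective submersion, so $q\ge0$. Also $s_A=g^{-1}(G'(C))$. The map $s\mapsto C$ is a surjective submersion, and the kernel of its differential has dimension $r-q$. This kernel lies in the nuisance directions, because $s_A$ is a differentiable function of $C$. Hence $\partial C/\partial s_N$ has rank $q$.

*Step 2 (separation).* If $q>0$, then $C$ is not a function of $s_A$. If $q=0$, then $C=h(s_A)$ with $h$ surjective and $g^{-1}\circ G'\circ h=\mathrm{id}$. So $h$ and $G'$ are diffeomorphisms, and $G'$ is a model without nuisance variables that has the same edges as $G$. Conversely, adding $r$ inactive latents to a model without nuisance variables gives a separating model. This proves (a) and (b).

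*Step 3 (span).* Let $G:\mathbb R^k\to U$ attain $e_0(U)$. For each edge $(i,j)$, choose a point $p^{ij}$ with $\partial_jG_i(p^{ij})\ne0$. These are open conditions, so we may arrange that for each $l$ the numbers $p^{ij}_l$ are distinct. Choose a diffeomorphism $h_l$ of $\mathbb R$ that fixes these numbers, with derivative at $p_l^{ij}$ equal to $1$ if $l=j$ and to $\varepsilon>0$ otherwise.

The mechanism $g=G\circ(h_1\times\dots\times h_k)$ has the same edges as $G$. As $\varepsilon\to0$, the gradient $\nabla g_i(p^{ij})$ tends to a nonzero multiple of the $j$th basis vector. The span condition thus holds for small $\varepsilon$. ∎

### A.2 Operations on models of the ball

**Lemma 1.** *The following operations produce models.*

1. *(Pad.) Type $(k,r)$ gives type $(k,r+1)$, with no new edges.*
2. *(Drop.) Deleting $p<k$ actions from type $(k,r)$ gives type $(k-p,r+p)$.*
3. *(Promote.) Type $(k,r+1)$ gives type $(k+1,r)$, with at most $k+r+1$ new edges.*
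4. *(Join.) Types $(k_1,r_1)$ and $(k_2,r_2)$ give type $(k_1+k_2,r_1+r_2+1)$, with $k_1+k_2$ new edges.*

*Proof.* To pad, add an inactive latent. The map
$$y=(y',y'')\longmapsto\big(y',\ y''/\sqrt{1-|y|^2}\big)$$
is a diffeomorphism $B^k\to B^{k-p}\times\mathbb R^p$ that preserves $y'$. Composing (2) with it proves (Drop). Composing with the inverse of such a map, with $p=1$, adds one action and leaves the others unchanged. This proves (Promote).

For (Join), take $t\in(0,1)\cong\mathbb R$ and put
$$y=(y_1,y_2)=\big(\sqrt t\,G_1(x_1),\sqrt{1-t}\,G_2(x_2)\big).$$
Then $(y,t,Z_1,Z_2)$ is a diffeomorphism onto $\{|y_1|^2<t<1-|y_2|^2\}\times\mathbb R^{r_1+r_2}$. Replacing $t$ by $(t-|y_1|^2)/(1-|y|^2)$ identifies the first factor with $B^{k_1+k_2}\times(0,1)$. ∎

Trees of partial sums play a similar role in Boolean proof systems (Krebs et al., 2013). Clearly $u(1)=1$. Padding or joining, followed by promotion, gives
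$$u(k)\le u(k-1)+k,\qquad u(k_1+k_2+1)\le u(k_1)+u(k_2)+2(k_1+k_2)+1.\tag{4}$$

### A.3 Two obstructions and a counting lemma

**Lemma 2.** *In a model of the ball, every set $S$ of actions satisfies $\tau(S)\ge|S|-1$.*

*Proof.* Let $p=|S|\ge2$, and let $L$ be the set of latents with at least two children in $S$. Suppose that $|L|\le p-2$. The set
$$\Sigma=\Big\{v\in\mathbb R^S:\ \sum_iv_i=0,\ \sum_i|v_i|=1/p\Big\}$$
is a centrally symmetric $(p-2)$-sphere on which $|v_i|\le1/(2p)$. Define $y(v)\in B^k$ by
$$y_i(v)=\sqrt{\tfrac1p\big(1-\tfrac1{2p}\big)+v_i}\quad(i\in S),\qquad y_i(v)=0\quad(i\notin S),$$
and put $x(v)=(G,Z)^{-1}(y(v),0)$. By the Borsuk–Ulam theorem, some $v\in\Sigma$ satisfies $x(v)_L=x(-v)_L$.

Outside $L$, the parent sets of the actions in $S$ are disjoint. We can therefore build a point $x^*$ that, for each $i\in S$, agrees on the parents of $i$ with $x(v)$ if $v_i\ge0$ and with $x(-v)$ otherwise. Then
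$$|G(x^*)|^2\ge1-\frac1{2p}+\sum_i|v_i|>1,$$
a contradiction. ∎

For the next lemma, $H_c^*$ denotes sheaf cohomology with compact supports and integer coefficients on locally compact Hausdorff spaces. We use its invariance under proper homotopy, the isomorphism $H_c^d(Y\times\mathbb R)\cong H_c^{d-1}(Y)$, and Mayer–Vietoris for finite closed covers (Iversen, 1986).

**Lemma 3.** *In a model of the ball with leakage $q$, every set $S$ of active latents satisfies $\tau(S)\ge|S|-q-1$.*

*Proof.*

*Step 1 (reduction).* It suffices to prove $\tau(J)\ge|J|-r-1$ for every set $J$ of latents. Indeed, we can then take $J$ to be $S$ together with the $r-q$ inactive latents. If $\tau(J)=k$, the inequality follows from $|J|\le k+r$. Otherwise, drop the $\tau(J)$ actions that have at least two parents in $J$, which increases $r$ by $\tau(J)$. So we may assume that $\tau(J)=0$ and $p:=|J|\ge2$, and we must show that $r\ge p-1$.

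*Step 2 (decomposing the slack).* Write $x=(x_J,t)$. No action has two parents in $J$, so
$$F(x):=1-|G(x)|^2=1-f_0(t)-\sum_{j\in J}f_j(x_j,t)$$
with bounded functions $f_j$. Put $\delta_j=\sup_\xi f_j(\xi,t)-f_j(x_j,t)$ and $\delta_0=\inf_{x_J}F$. These functions are nonnegative, and $F=\delta_0+\sum_{j\in J}\delta_j$. Let $F_j(x)$ be the infimum of $F$ as the coordinates in $J\setminus\{j\}$ vary. Then $F_j=\delta_0+\delta_j$, and hence
$$F_j\le F\le\sum_{l\in J}F_l .$$
The set $Y_j=\{F_j\ge1/p\}$ is closed, because $F_j$ is an infimum of continuous functions. The union $Y=\bigcup_jY_j$ satisfies
$$G^{-1}(0)\subseteq Y\subseteq\{F\ge1/p\}.\tag{5}$$

*Step 3 (a nonzero class).* Under $(G,Z)$, the outer sets in (5) become $\{0\}\times\mathbb R^r$ and $D\times\mathbb R^r$, where $D$ is a closed ball. Their inclusion is a proper homotopy equivalence, so restriction is an isomorphism on $H_c^r\cong\mathbb Z$. This restriction factors through $H_c^r(Y)$. Therefore $H_c^r(Y)\ne0$.

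*Step 4 (vanishing in low degrees).* Membership in $Y_j$ does not depend on the coordinates in $J\setminus\{j\}$. For nonempty $I\subseteq J$, the intersection $Y_I=\bigcap_{j\in I}Y_j$ is thus a product with $\mathbb R^{p-|I|}$. So $H_c^d(Y_I)=0$ for $d<p-|I|$.

In the Mayer–Vietoris spectral sequence, $H^d_c(Y_I)$ contributes in total degree $d+|I|-1$. Every nonzero term therefore has total degree at least $p-1$. By Step 3, $r\ge p-1$. ∎

The counting lemma is in the spirit of Hansel (1964), whose bound concerns coverings of a complete graph by bipartite graphs. Here no bipartition of the neighborhoods is given, and the argument uses the integrality of degrees instead.

**Lemma 4.** *Let $T$ be a set of vertices on one side of a bipartite graph, with $\tau(S)\ge|S|-\delta$ for all $S\subseteq T$. Then, for all $S\subseteq T$ and all integers $\ell\ge0$,*
$$X(S)\ge\ell|S|-(2^\ell-1)\delta .$$

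*Proof.* We use induction on $\ell$, the case $\ell=0$ being trivial. Let $S$ be a minimal counterexample for some $\ell\ge1$. For each $v\in S$, minimality shows that the integer $X(S)-X(S\setminus\{v\})$ is less than $\ell$, and so is at most $\ell-1$.

This integer counts the neighbors $w$ of $v$ with $d_S(w)\ge2$. Summing over $v$ gives $X(S)+\tau(S)\le(\ell-1)|S|$, and hence
$$X(S)\le(\ell-2)|S|+\delta .$$
By induction,
$$2X(S)\ge(2\ell-2)|S|-(2^\ell-2)\delta .$$
Subtracting the first inequality from the second shows that $S$ is not a counterexample. ∎

For the set $T$ of all actions, $X(T)=E(G)-(k+q)$. Lemmas 2 and 4, with $\ell=\lceil\log k\rceil$, thus show that every model of $B^k$ satisfies
$$E(G)\ge b(k)+k+q.\tag{6}$$

### A.4 Proof of Theorem 1

*Step 1 (an action with all parents).* Let $G$ have type $(k,0)$. Since $G$ is a homeomorphism onto $B^k$, the positive function $F=1-|G|^2$ tends to zero at infinity. Suppose that every action omits some latent. Then $F$ is a sum of functions that each omit a variable, so
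$$\sum_{v\in\{0,1\}^k}(-1)^{v_1+\dots+v_k}F(tv)=0\qquad\text{for all }t .$$
Letting $t\to\infty$ gives $F(0)=0$, a contradiction. So some action has $k$ parents.

For $k\ge2$, dropping this action leaves a model of type $(k-1,1)$, whose leakage is $0$ or $1$. Proposition 1(b) covers the first case and (6) the second. This gives
$$u(k)\ge k+\min\{u(k-1),\ b(k-1)+k\}.\tag{7}$$

*Step 2 (dimensions up to four).* By (4) and (6), $u(1),u(2),u(3)=1,3,6$. By (4) and (7), $u(4)=10$. By (6), a leaking model has at least $2,4,7,10$ edges in these four dimensions. Joining two optimal models of type $(2,0)$ gives ten edges and five active latents. This proves (a).

*Step 3 (lower bound for separating models).* We claim that
$$u(k)\ge b(k-1)+2k\qquad(k\ge5).\tag{8}$$
For $k=5$, both terms in the minimum in (7) equal $10$. For $k\ge6$, induction and (3) give
$$u(k-1)\ge b(k-1)-\lceil\log(k-1)\rceil+2k-2\ge b(k-1)+k,$$
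so (7) again yields (8).

*Step 4 (the tree).* For each $k\ge2$ there is a model of type $(k,r_k)$, with $r_k+1\le k/2$, that has $b(k)+k+r_k$ edges. For $k=2,3$, take $r_k=0$. For $k\ge4$, join the models for $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$ and apply (3). Padding gives
$$e_r(B^k)\le b(k)+k+\lfloor k/2\rfloor-1\qquad\text{when }r\ge\lfloor k/2\rfloor-1.\tag{9}$$
The bound in (8) exceeds the bound in (9) by $\lceil k/2\rceil+1-\lceil\log k\rceil\ge1$. Proposition 1(b) now gives the first claim of (b).

*Step 5 (one nuisance variable).* By (4) and (8), $u(5),u(6),u(7)=15,20,25$. A single join gives $e_1(B^k)\le k+u(\lfloor k/2\rfloor)+u(\lceil k/2\rceil)$. The following comparison with (8) proves the second claim of (b).

| $k$ | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 | 14 |
|---|---|---|---|---|---|---|---|---|---|---|
| $e_0(B^k)\ge$ | 15 | 20 | 25 | 30 | 35 | 41 | 47 | 53 | 59 | 65 |
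| $e_1(B^k)\le$ | 14 | 18 | 23 | 28 | 34 | 40 | 46 | 52 | 58 | 64 |

By (6), the values $14$ and $18$ are exact for all $r\ge1$. ∎

### A.5 Proof of Theorem 2

*Step 1 (upper bound).* We first show that $u(k)\le2k\log k+k$. This holds for $k\le2$. For $k\ge3$, write $k-1=k_1+k_2$ with $1\le k_i\le k/2$. By (4) and induction,
$$u(k)\le(k-1)(2\log k-1)+2k-1\le2k\log k+k .$$

Now put $h=\lfloor\log m\rfloor$ and divide the actions into $2^h$ nonempty groups of size at most $2k/2^h$. Take an optimal model without nuisance variables for each group, and join these along a complete binary tree. This uses $2^h-1\le r$ nuisance variables and $hk$ further edges. Therefore
$$e_r(B^k)\le hk+k\big(2\log(2k/2^h)+1\big)\le k\log(k^2/m)+4k .$$

*Step 2 (layers).* Take any model of $B^k$ with leakage $q$, and put $\mu=\min(q+1,k)$. We show that
$$E(G)\ge k\log(k^2/\mu)-30k.\tag{10}$$
Since $\mu\le m$, this implies the lower bound in the theorem. The argument sorts vertices by degree, a device also used in locality lower bounds for Boolean maps (see Filmus et al., 2023).

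Mark all $k$ actions and any $k$ active latents. By Lemmas 2 and 3, the marked vertices on each side satisfy the hypothesis of Lemma 4, with $\delta=1$ for actions and $\delta=\mu$ for latents. (When $\mu=k$, the hypothesis is trivial.)

Delete vertices from the whole graph one at a time, always choosing one of largest current degree. For $h\ge4$, let $V_h$ be the set that remains when the maximum degree is first at most $2^h$. Let $E_h$ be the number of edges within $V_h$. The sets $V_h$ increase to the full vertex set. Each vertex of $V_h\setminus V_{h-1}$ had degree greater than $2^{h-1}$ when it was deleted, so
$$|V_h\setminus V_{h-1}|\le2^{1-h}(E_h-E_{h-1})\qquad(h\ge5).$$

Choose $H\ge4$ to maximize $E_H-4Hk$. Then $E_H-4Hk\ge-16k$, and $E_h-E_H\le4k(h-H)$ for $h>H$. The weights $h2^{-h}$ decrease, so summation by parts gives
$$\sum_{h>H}3h\,|V_h\setminus V_{h-1}|\le\sum_{h>H}6h2^{-h}(E_h-E_{h-1})\le24k\sum_{h>4}h2^{-h}=9k.\tag{11}$$

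*Step 3 (edges leaving a layer).* Let $T\subseteq V_h$ consist of marked vertices on one side. Each member of $T$ shares a neighbor in $V_h$ with fewer than $4^h$ other members. By greedy coloring, $T$ splits into at most $4^h$ classes such that no two vertices of a class have a common neighbor in $V_h$.

For such a class $S$, only vertices outside $V_h$ contribute to $X(S)$. Applying Lemma 4 to each class, we find
$$\#\{\text{edges from }T\text{ to the complement of }V_h\}\ \ge\ \ell|T|-2^{\ell+2h}\delta .\tag{12}$$
This holds for every integer $\ell$, since it is trivial for $\ell<0$.

*Step 4 (adding the costs).* On each side, put $\ell_\delta=\lfloor\log(k/\delta)\rfloor$ and apply (12) as follows.

- For the marked vertices $T$ in $V_H$, take $h=H$ and $\ell=\ell_\delta-2H$. This gives at least $(\ell_\delta-2H)|T|-k$ edges.
- For the marked vertices $T$ in $V_h\setminus V_{h-1}$ with $h>H$, take $\ell=\ell_\delta-3h$. This gives at least $(\ell_\delta-3h)|T|-2^{-h}k$ edges.

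Each of these edges joins two different layers and is counted only at its endpoint in the lower one. None lies within $V_H$. Summing over both sides and using (11),
$$E(G)\ge E_H+k(\ell_1+\ell_\mu)-4Hk-9k-2k\big(1+\tfrac1{16}\big).$$
Since $\ell_1+\ell_\mu\ge\log(k^2/\mu)-2$ and $E_H-4Hk\ge-16k$, this proves (10).

*Step 5 (leakage).* For a sparsest model, Step 1 and (10) give $q+1\ge\mu\ge2^{-34}m$. If $r\ge\lfloor k/2\rfloor-1$, then (6) and (9) give $q\le\lfloor k/2\rfloor-1$. Otherwise this bound follows from $q\le r$. ∎

### A.6 Proof of Theorem 3

Recall that a one-ended manifold is *simply connected at infinity* if every compact set $P$ lies in a compact set $Q$ such that loops outside $Q$ contract outside $P$. We use two results of Stallings (1962).

- **(S1)** If $N$ is a contractible manifold without boundary of dimension at least two, then $N\times\mathbb R$ is simply connected at infinity.
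- **(S2)** A contractible smooth manifold without boundary of dimension $d\ge5$ that is simply connected at infinity is diffeomorphic to $\mathbb R^d$.

*Step 1 (Newman's manifolds).* Let $K$ be a finite acyclic two-dimensional simplicial complex with nontrivial fundamental group. One example is a triangulation of the presentation complex of $\langle\alpha,\beta\mid\alpha^5=\beta^3=(\alpha\beta)^2\rangle$. Embed $K$ linearly on simplices in $\mathbb R^5\subset S^5$. For $d\ge5$, use the standard inclusion $S^5\subseteq S^d$ and put $M_d=S^d\setminus K$.

Since $K$ has codimension at least three, $M_d$ is simply connected by general position. It is acyclic by Alexander duality, and hence contractible.

It is not simply connected at infinity. To see this, take an open neighborhood $N_0$ that retracts onto $K$. An essential loop in $K$ can be pushed off $K$ within any smaller neighborhood. The resulting loop is essential in $N_0$, and therefore in $N_0\setminus K$.

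Now project stereographically from a point of $K$. The rest of $K$ becomes a closed set $K^\circ\subset\mathbb R^5$, and $M_d$ becomes $\mathbb R^d\setminus(K^\circ\times\{0\})$.

*Step 2 (the action set).* Let $R=\{t(1,\dots,1):t\ge0\}\subset\mathbb R^{k-5}$, and define
$$U=\{(z,w)\in\mathbb R^5\times\mathbb R^{k-5}\}\setminus(K^\circ\times R).$$
In suitable linear coordinates $(v,t)$, the removed set is $A\times[0,\infty)$ for a closed set $A\subset\mathbb R^{k-1}$. Choose a smooth function $\theta:\mathbb R^k\to[0,1]$ that vanishes exactly on the removed set, and consider the map
$$(v,t)\longmapsto\Big(v,\ \int_{-1}^t\frac{d\xi}{\theta(v,\xi)}\Big)$$
on $U$. For fixed $v$, the variable $t$ ranges over $(-\infty,0)$ if $v\in A$, and over $\mathbb R$ otherwise. The integral is strictly increasing. It diverges at both ends, because $\theta\le1$ and because $\theta(v,\xi)=O(|\xi|)$ as $\xi\to0$ for $v\in A$. The map is thus a diffeomorphism onto $\mathbb R^k$, so $U$ is an action set.

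*Step 3 (no nuisance variable).* Let $G:\mathbb R^k\to U$ be a diffeomorphism, and let $G_i$ be one of its $k-5$ coordinates in $w$. The hyperplane on which this coordinate equals $1$ meets $R$ in one point. Hence the level set $\{G_i=1\}$ is homeomorphic to $M_{k-1}$.

If $G_i$ omitted a latent, this level set would be $N\times\mathbb R$ for a regular level set $N\subset\mathbb R^{k-1}$. The manifold $N$ would be contractible, so (S1) would contradict Step 1. Each of these $k-5$ actions therefore has $k$ parents, and $e_0(U)\ge k(k-5)$.

*Step 4 (one nuisance variable).* By (S1) and (S2), there is a smooth diffeomorphism $\psi$ from $\mathbb R^6$ onto the open set $O=(\mathbb R^5\setminus K^\circ)\times\mathbb R$. The projection of $U\times\mathbb R$ to $w$ has fiber $O$ over $R$ and fiber $\mathbb R^6$ elsewhere. We trivialize this projection directly; general results of this kind are due to Meigniez (2002).

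The maps $x\mapsto(\psi(tx)-\psi(0))/t$, completed at $t=0$ by the linear isomorphism $D\psi(0)$, form a smooth isotopy of embeddings of the closed unit ball. By isotopy extension, they extend to a smooth family $(\Phi_t)_{t\ge0}$ of diffeomorphisms of $\mathbb R^6$. For $t>0$, the diffeomorphism
$$\Psi_t(x)=\psi(0)+t\,\Phi_t(x/t)$$
agrees with $\psi$ on $\{|x|\le t\}$. Choose a smooth function $\rho\ge0$ on $\mathbb R^{k-5}$ with zero set $R$, and define
$$\Theta(x,w)=\begin{cases}(\Psi_{1/\rho(w)}(x),\,w),&w\notin R,\\(\psi(x),\,w),&w\in R.\end{cases}$$
Near any point with $w\in R$, this map equals $(\psi(x),w)$. It is therefore a local diffeomorphism everywhere. For each $w$, it maps $\mathbb R^6$ bijectively onto the fiber over $w$. After reordering coordinates, $\Theta$ is thus a diffeomorphism $\mathbb R^{k+1}\to U\times\mathbb R$.

In this model, each action in $w$ has one parent, and each of the five actions in $z$ has at most $k+1$ parents. Hence $e_1(U)\le(k-5)+5(k+1)=6k$. ∎
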